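\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}

\title{A Hazard Rate Based Proof of the Concentration Bounds for Gibbs-OT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-OT is a simulated annealing method for the dual optimal transport problem. Its main theoretical property, due to Ye, Wang and Li, is a pair of finite-time concentration bounds for the estimated loss under general cooling schedules. We give a short proof of both bounds, with the original hypotheses and constants. Each coordinate of an update has a non-decreasing hazard rate, and one integral identity then yields both its mean and a bound on its Laplace transform. The rest is a truncation and Markov's inequality. The argument also supplies a step missing from the original proof, which applies Azuma's inequality to increments bounded on one side only.
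\end{abstract}

\section{Introduction}

The hazard rate of a waiting time is its density divided by its survival function. It is constant for an exponential variable. If several exponential clocks are started at different moments and we wait for the first to ring, the hazard rate is the total rate of the clocks already running, so it can only increase.

Such waiting times are the building blocks of \emph{Gibbs-OT}, the sampler introduced by \citet{ye} as an inexact oracle for optimal transport (OT) losses. Their Theorem~A.2 states that the loss estimate, after its accumulated drift is subtracted, is a martingale obeying two Hoeffding-type tail bounds. The published argument passes through four lemmas, including a piecewise integration for the mean of an extreme of shifted exponentials. It then invokes the inequality of \citet{azuma} for the lower tail, and an extension by \citet[Proposition~34]{taovu} for the upper tail.

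In this paper, we derive the theorem from one short lemma, without quoting any concentration inequality. There are two simplifications. First, the complicated coefficients in the theorem are expected reciprocals of a hazard rate, up to the temperature. This removes the piecewise integration, and the same identity controls the lower tail. Second, the noise in each update is non-negative, and capping it can only lower its mean. This removes the need for the Tao--Vu inequality. The complete proof is in Appendix~\ref{sec:proof}.

\section{Related Work}

The only earlier argument for the theorem that we know of is that of \citet{ye}. More recent analyses of annealing for OT \citep{chizat,lipinski} concern Sinkhorn's algorithm. From Ye et al.\ we keep the product formula for the law of an update, the exponential tail estimate it implies, and a union bound. The formula for the mean is also theirs, though we derive it differently.

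Their treatment of the lower tail is incomplete. It bounds the increments from below, whereas Azuma's inequality needs bounds on both sides (see Section~\ref{sec:toy}). Inequalities for increments bounded on one side do exist, but they require further information such as second moments \citep{maurer,fan}.

The information we use comes from reliability theory. It is classical that a lifetime with non-decreasing hazard rate is less variable than an exponential with the same mean \citep{barlow}. The Laplace transform version of this comparison, Lemma~\ref{lem}(b) below, defines the $\mathcal L$-class of \citet{klefsjo}; see also \citet{klar}. Monotone hazard rates were combined with Chebyshev's association inequality by \citet{boucheron} to prove concentration for order statistics. Truncation and the exponential moment method are standard; see \citet{hoeffding} for bounded summands and \citet{janson} for exponential ones. Our contribution is to apply these tools to Gibbs-OT, and we prove each in the form needed.

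\section{Preliminaries of Gibbs-OT}

We recall the sampler and the quantities in the theorem, following the notation of \citet{ye}. Fix a cost matrix $M\in\mathbb R_+^{m_1\times m_2}$ and probability vectors $\mathbf p\in\mathbb R^{m_1}$, $\mathbf q\in\mathbb R^{m_2}$ with positive entries. As in their analysis, no coordinate is pinned to zero. Eliminating the dual variables $\mathbf g,\mathbf h$ from their Algorithm~1 leaves the following process.

\begin{definition}[Gibbs-OT Chain]
The states are $\mathbf z^{2t-1}=(\mathbf L^{(t)},\mathbf U^{(t-1)})$ and $\mathbf z^{2t}=(\mathbf L^{(t)},\mathbf U^{(t)})$. For $1\le n\le 2N-1$, step $n$ takes $\mathbf z^n$ to $\mathbf z^{n+1}$ at temperature $T^{(n)}>0$ by
\begin{align}
U_i^{(t)}&=\min_{j}\left(M_{i,j}+L_j^{(t)}+T^{(n)}\theta_j/q_j\right) &&\text{if } n=2t-1,\label{eq:U}\\
-L_j^{(t+1)}&=\min_{i}\left(M_{i,j}-U_i^{(t)}+T^{(n)}\theta_i/p_i\right) &&\text{if } n=2t.\label{eq:L}
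\end{align}
At each step the $\theta$'s are i.i.d.\ Exponential$(1)$ variables, independent of the past.
\end{definition}

Write $\mathcal F_n=\sigma(\mathbf z^1,\ldots,\mathbf z^n)$ and $\E_n=\E[\,\cdot\mid\mathcal F_n]$. The initial state may be any integrable vector. The temperature $T^{(n)}$ may be fixed in advance, or be any integrable $\mathcal F_n$-measurable choice. All states are then integrable, by induction.

\begin{definition}[Compensated Loss]
For $\mathbf z=(\mathbf L,\mathbf U)$, the loss estimate is $V(\mathbf z)=\langle\mathbf p,\mathbf U\rangle-\langle\mathbf q,\mathbf L\rangle$. Subtracting its drift gives
\begin{equation}
r^n=V(\mathbf z^n)-\sum_{s=1}^{n-1}\E_s\left[V(\mathbf z^{s+1})-V(\mathbf z^s)\right].\label{eq:r}
\end{equation}
The $s$-th summand is called $\mathcal O(\mathbf z^s,T^{(s)})$ by Ye et al.
\end{definition}

\begin{definition}[Schedule Coefficients]\label{def:coef}
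Let $\mathbf x\in\mathbb R^m$, let $\mathbf w$ be a positive probability vector, and let $T>0$. Relabel the pairs $(x_k,w_k)$ so that $x_1\le\cdots\le x_m$. Put $W_k=w_1+\cdots+w_k$, $\rho_k=e^{-W_k(x_{k+1}-x_k)/T}$ for $k<m$, and $\rho_m=0$. Define
\[
\kappa(\mathbf x;\mathbf w,T)=\sum_{k=1}^m\frac{(1-\rho_k)\rho_1\cdots\rho_{k-1}}{W_k},
\qquad
\mathcal R(\mathbf x;\mathbf w)=\langle\mathbf w,\mathbf x\rangle-\min_k x_k .
\]
For $n=2t-1$ and $n=2t$ respectively, set
\begin{align*}
C^{n}&=\sum_i p_i\,\kappa(M_{i,\cdot}^{\top}+\mathbf L^{(t)};\mathbf q,T^{(n)}), &
D^{n}&=\sum_i p_i\,\mathcal R(M_{i,\cdot}^{\top}+\mathbf L^{(t)};\mathbf q),\\
C^{n}&=\sum_j q_j\,\kappa(M_{\cdot,j}-\mathbf U^{(t)};\mathbf p,T^{(n)}), &
D^{n}&=\sum_j q_j\,\mathcal R(M_{\cdot,j}-\mathbf U^{(t)};\mathbf p).
\end{align*}
\end{definition}

\begin{remark}
These values of $\kappa$ are the $\psi_i^{(t)}$ and $\phi_j^{(t)}$ of \citet[Lemma~A.1]{ye}, with misprinted indices corrected. Lemma~\ref{lem}(a) confirms that they give the conditional means stated there.
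\end{remark}

\section{Concentration of Gibbs-OT via Hazard Rates}

\noindent\textbf{A Single Coordinate.}
Eqs.~\eqref{eq:U} and~\eqref{eq:L} have the same form, so one lemma covers both.

\begin{lemma}\label{lem}
Take $\mathbf x,\mathbf w,T$ as in Definition~\ref{def:coef} and i.i.d.\ Exponential$(1)$ variables $\theta_1,\ldots,\theta_m$. Let
\[
Y=\min_k\,(x_k+T\theta_k/w_k)-\min_k x_k\ \ge 0 .
\]
Then for all $\lambda,\ell>0$:
\begin{enumerate}
\item[(a)] $\E Y=T\,\kappa(\mathbf x;\mathbf w,T)>0$;
\item[(b)] $\E e^{-\lambda Y}\le 1/(1+\lambda\,\E Y)$;
\item[(c)] $\Pr\big(Y>\mathcal R(\mathbf x;\mathbf w)+\ell T\big)\le e^{-\ell}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{The Whole Trajectory.}
Parts (a) and (b) give the lower tail in the theorem, and part (c) gives the upper tail.

\begin{theorem}[Theorem A.2 of Ye, Wang and Li]\label{thm}
The sequence $(r^n)$ is an $(\mathcal F_n)$-martingale. Let $a_1,\ldots,a_{2N-1}\ge0$ be constants, let $A=\sum_{n=1}^{2N-1}a_n^2$, and let $K>0$.
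\begin{enumerate}
\item[(i)] If $C^nT^{(n)}\le a_n$ almost surely for each $n\le 2N-1$, then
\begin{equation}
\Pr\left(r^{2N}<r^1-K\right)\le \exp\left(-\frac{K^2}{2A}\right).\label{eq:lower}
\end{equation}
\item[(ii)] Let $\varepsilon\in(0,1)$, $\gamma>0$ and $\ell=\log(2N\max\{m_1,m_2\}/\varepsilon)$. If $\ell\,T^{(n)}+D^n\le\gamma a_n$ almost surely for each $n\le 2N-1$, then
\begin{equation}
\Pr\left(r^{2N}>r^1+\gamma K\right)\le \exp\left(-\frac{K^2}{2A}\right)+\varepsilon .\label{eq:upper}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement joins the two hypotheses by ``or'', and likewise the two conclusions. We have written out the pairing used in its proof. Either hypothesis forces $a_n>0$, so $A>0$.
\end{remark}

\section{Toy Examples}\label{sec:toy}

The following examples are not used in the proof. They explain the role of Lemma~\ref{lem}(b).

\medskip
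\noindent\textbf{A One-Sided Increment.}
Let $\xi=-1$ with probability $0.9$ and $\xi=9$ otherwise. Then $\E\xi=0$ and $\xi\ge-1$, but $\Pr(\xi<-1/2)=0.9>e^{-1/8}$. Hence Eq.~\eqref{eq:lower} does not follow from the martingale property and the bound $r^{n+1}-r^n\ge-a_n$ alone.

\medskip
\noindent\textbf{One-Point Marginals.}
Let $m_1=m_2=1$ and $T^{(n)}=1$. Then $C^n=1$, and the increments of $r^n$ are independent copies of $\theta-1$. They are unbounded above, so Azuma's inequality does not apply even here. Take $a_n=1$ and $K=s\sqrt{2N-1}$. As $N\to\infty$, the left side of Eq.~\eqref{eq:lower} tends to the standard normal tail $\Phi(-s)$, while the right side is $e^{-s^2/2}$. Since $\log\Phi(-s)\sim-s^2/2$ as $s\to\infty$, the constant $2$ in Eq.~\eqref{eq:lower} cannot be decreased.

\section{Discussions}

The two hypotheses of Theorem~\ref{thm} control different features of the noise added by one step. Hypothesis (i) bounds its mean. This suffices for the lower tail because a non-decreasing hazard rate makes the exponential law the worst case. Hypothesis (ii) bounds a high quantile, at which the noise can be capped. Neither argument needs independence between the updated coordinates, which share the same $\theta$'s. As in the original work, the bounds describe fluctuation around the accumulated drift, and they do not assert convergence to the optimal transport cost.

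\appendix

\section{Proof of the Lemma and Theorem}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Shift and relabel so that $0=x_1\le\cdots\le x_m$, and put $x_{m+1}=\infty$. By independence,
\[
S(y):=\Pr(Y>y)=\exp\Big(-\frac1T\sum_k w_k\,(y-x_k)_+\Big).
\]
Since $(y-x_k)_+\ge y-x_k$, we have $S(y)\le e^{-(y-\mathcal R(\mathbf x;\mathbf w))/T}$, which proves (c).

For $y\ge0$ let $W(y)=\sum_{k:\,x_k\le y}w_k$, a positive non-decreasing function. The density of $Y$ is $-S'=WS/T$; that is, its hazard rate is $W/T$. Therefore
\begin{equation}
\int_0^\infty e^{-\lambda y}S(y)\,dy=\E\left[e^{-\lambda Y}\,\frac{T}{W(Y)}\right]\qquad(\lambda\ge0).\label{eq:key}
\end{equation}

At $\lambda=0$ this reads $\E Y=\E[T/W(Y)]$. We have $W=W_k$ on $[x_k,x_{k+1})$ and $S(x_{k+1})=\rho_kS(x_k)$. So $Y$ falls in this (possibly empty) interval with probability $(1-\rho_k)\rho_1\cdots\rho_{k-1}$, which proves (a).

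For $\lambda>0$, the functions $f(y)=e^{-\lambda y}$ and $g(y)=T/W(y)$ are bounded and non-increasing. Thus $(f(Y)-f(Y'))(g(Y)-g(Y'))\ge0$ for an independent copy $Y'$. Taking expectations gives Chebyshev's inequality $\E[f(Y)g(Y)]\ge\E f(Y)\,\E g(Y)$. The left side of Eq.~\eqref{eq:key} equals $\E\int_0^Y e^{-\lambda y}\,dy$, so
\[
\frac{1-\E e^{-\lambda Y}}{\lambda}\ \ge\ \E e^{-\lambda Y}\cdot\E Y .
\]
This rearranges to (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Given $\mathcal F_n$, each left side of Eq.~\eqref{eq:U} or~\eqref{eq:L} is a constant plus a variable $Y_i$ of the form in Lemma~\ref{lem}. Let $\mathcal R_i$ be the corresponding value of $\mathcal R$. Put $X_n=\sum_i v_iY_i\ge0$, where $\mathbf v=\mathbf p$ for odd $n$ and $\mathbf v=\mathbf q$ for even $n$. Then $V(\mathbf z^{n+1})-X_n$ is $\mathcal F_n$-measurable, so Eq.~\eqref{eq:r} and part (a) give
\[
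r^{n+1}-r^n=X_n-\mu_n,\qquad \mu_n:=\E_nX_n=C^nT^{(n)} .
\]
In particular, $(r^n)$ is a martingale.

Both tails use the usual exponential moment step. If each $\xi_n$ is $\mathcal F_{n+1}$-measurable and $\E_ne^{\lambda\xi_n}\le e^{\lambda^2a_n^2/2}$ at $\lambda=K/A$, then Markov's inequality and successive conditioning give
\begin{equation}
\Pr\Big(\sum_{n=1}^{2N-1}\xi_n>K\Big)\le e^{-\lambda K+\lambda^2A/2}=e^{-K^2/(2A)} .\label{eq:markov}
\end{equation}

\noindent\textbf{Lower Tail.}
By (b), each rescaled variable $\widetilde Y_i=\mu_nY_i/\E_nY_i$ satisfies $\E_ne^{-\lambda\widetilde Y_i}\le1/(1+\lambda\mu_n)$. Now $X_n$ is a convex combination of the $\widetilde Y_i$, with $\mathcal F_n$-measurable weights $v_i\E_nY_i/\mu_n$. By convexity of the exponential, $X_n$ satisfies the same bound. Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$,
\[
\E_n e^{\lambda(\mu_n-X_n)}\le\frac{e^{\lambda\mu_n}}{1+\lambda\mu_n}\le e^{\lambda^2\mu_n^2/2}.
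\]
Hypothesis (i) says $\mu_n\le a_n$. So Eq.~\eqref{eq:markov} applies to $\xi_n=\mu_n-X_n$ and yields Eq.~\eqref{eq:lower}.

\medskip
\noindent\textbf{Upper Tail.}
Let $B$ be the event that $X_n>\gamma a_n$ for some $n$. Hypothesis (ii) says $\sum_iv_i(\mathcal R_i+\ell T^{(n)})\le\gamma a_n$. So on $B$ some coordinate at some step has $Y_i>\mathcal R_i+\ell T^{(n)}$, and (c) gives
\[
\Pr(B)\le 2N\max\{m_1,m_2\}\,e^{-\ell}=\varepsilon .
\]
Put $Z_n=\min\{X_n/\gamma,\,a_n\}$ and $\xi_n=Z_n-\E_nZ_n$. Then $\E_n\xi_n=0$, and $|\xi_n|\le a_n$ because $0\le Z_n\le a_n$. Bounding the exponential by its chord on $[-a_n,a_n]$ gives $\E_ne^{\lambda\xi_n}\le\cosh(\lambda a_n)\le e^{\lambda^2a_n^2/2}$, so Eq.~\eqref{eq:markov} applies. We always have $\gamma\E_nZ_n\le\mu_n$, and outside $B$ we have $X_n=\gamma Z_n$ for every $n$. Hence $r^{2N}-r^1\le\gamma\sum_n\xi_n$ outside $B$, which yields Eq.~\eqref{eq:upper}.
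\end{proof}

\end{document}
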